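# ON THE DIVERGENCE OF ALGORITHMS WITH RESTART FOR CONVEX FUNCTIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider methods that are restarted every $m$ steps and use exact line searches with bounded step-sizes. The objective is convex, has a Lipschitz gradient, and attains its minimum on a real Hilbert space. The Fletcher-Reeves iterates then converge weakly for every $m$, with error $O(1/k)$ in the function value. For the Polak-Ribière, Davidon-Fletcher-Powell and BFGS methods, these guarantees hold if and only if $m\le2$. For each of these three methods, each $m\ge3$ and each $\alpha\in(0,1)$, we construct a strictly convex example in which the error has exact order $k^{-\alpha}$ and the iterates go to infinity like $k^{(1-\alpha)/2}$. Upper bounds of this form always hold for some $\alpha>0$. A second example has bounded level sets and no weak limit. In $\mathbb R^n$, with $m$ fixed and $n$ large, the first behavior can last for $e^{cn}$ iterations.

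## 1. Introduction

Meyer [9] proved that the entire sequence generated by a monotonic algorithm with periodic restart converges. Besides semi-continuity conditions, he assumes that the iterates lie in a compact set and that each level of the objective contains finitely many fixed-points. His principal application is a restarted Polak-Ribière method whose step-size is found by minimization over a fixed interval $[0,K]$.

For steepest descent with such steps, convexity can replace both compactness and finiteness. If the gradient is Lipschitz and a minimizer exists, the iterates converge weakly in any Hilbert space, with estimates independent of the dimension. Since restart is meant to transfer the guarantees of steepest descent to other methods, one may ask whether Meyer's theorem admits the same improvement.

We answer this question for four standard methods. The answer depends on the signs of the weights with which the gradients of a cycle enter its total displacement. Section 2 shows that non-negative weights suffice. Section 3 turns a single negative weight into divergence, and the Appendix exhibits such a weight for every period $m\ge3$. Our examples of non-convergence are infinite-dimensional. In $\mathbb R^n$ we obtain exponentially long excursions, and make no claim of non-convergence.

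The counterexamples of Powell [12] and Mascarenhas [8] concern non-convex functions and methods without restart. That of Liu et al. [7] is convex, but uses inexact searches and no restart. The closest work is that of Bolte and Pauwels [2], who show that steepest descent with exact searches need not converge on a smooth convex function in the plane. Their mechanism requires unbounded step-sizes, by Theorem 2.2 below, and so is excluded by Meyer's rule. Das Gupta et al. [4] give computer-assisted examples in which conjugate gradient methods do worse than steepest descent on strongly convex functions. Here the loss is in the exponent of the rate, and it occurs even when every third step is a steepest descent step.

## 2. The Non-negative Weight Approach

Let $f$ be convex on a real Hilbert space, with $L$-Lipschitz gradient and a minimizer $x^*$. Write $g_k=\nabla f(x_k)$. Given $K>0$, we consider
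$$x_{k+1}=x_k-\sigma_kd_k,\qquad \sigma_k\ \text{minimizes}\ f(x_k-\sigma d_k)\ \text{on}\ [0,K].$$
(The sequence is held constant once $g_k=0$.) A search is *exact* if $g_{k+1}\cdot d_k=0$. When $m$ divides $k$, the method is restarted with $d_k=g_k$ and $H_k=I$. Otherwise put $\Delta x=x_k-x_{k-1}$ and $\Delta g=g_k-g_{k-1}$.

The conjugate gradient methods take $d_k=g_k+\gamma_kd_{k-1}$, where
$$\gamma_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad\text{(FR)},\qquad \gamma_k=\frac{g_k\cdot\Delta g}{\|g_{k-1}\|^2}\quad\text{(PR)}.$$
The method PR+ uses the positive part of the second coefficient [6]. We allow the safeguard of [9], which replaces $\gamma_k$ by $0$ when $\|\gamma_kd_{k-1}\|\ge\beta\|g_k\|$. Here $0<\beta\le\infty$.

The variable metric methods take $d_k=H_kg_k$, where, with $H=H_{k-1}$,
$$H_k=H-\frac{H\Delta g\,(H\Delta g)^T}{\Delta g\cdot H\Delta g}+\frac{\Delta x\,\Delta x^T}{\Delta x\cdot\Delta g}\quad\text{(DFP)},$$
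$$H_k=\Big(I-\frac{\Delta x\,\Delta g^T}{\Delta x\cdot\Delta g}\Big)H\Big(I-\frac{\Delta g\,\Delta x^T}{\Delta x\cdot\Delta g}\Big)+\frac{\Delta x\,\Delta x^T}{\Delta x\cdot\Delta g}\quad\text{(BFGS)}.$$
*For DFP and BFGS we consider only runs in which the searches are exact.* The $H_k$ are then positive definite.

With exact searches, substitution gives a common formula for PR, DFP and BFGS between restarts (compare Dixon [5]):
$$d_k=\theta\Big(u+\frac{u\cdot\Delta g}{g_{k-1}\cdot d_{k-1}}\,d_{k-1}\Big),\qquad0<\theta\le1.\tag{2.1}$$
Here $u=g_k$ for PR, and $u=H_{k-1}g_k$ for the other two. The factor $\theta$ is $1$ except for DFP, where
$$\theta=\frac{g_{k-1}\cdot d_{k-1}}{g_{k-1}\cdot d_{k-1}+g_k\cdot u}.$$
In particular $d_k\cdot\Delta g=0$ and $d_k\cdot g_k>0$.

Let $\bar x_\nu=x_{m\nu}$, $\bar g_\nu=g_{m\nu}$ and $\delta_\nu=f(\bar x_\nu)-f(x^*)$. Constants in this section depend only on $K$, $L$ and $m$.

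**Lemma 2.1:** There are $b,B>0$ such that
$$\delta_\nu-\delta_{\nu+1}\ge b\|\bar g_\nu\|^2,\qquad \|g_k\|+\|x_{k+1}-\bar x_\nu\|\le B\|\bar g_\nu\|\quad(m\nu\le k<m\nu+m).$$
For the conjugate gradient methods, also $|\gamma_k|\le B$.

**Proof:** The restart step gives the first inequality with $b=\frac12\min(K,1/L)$.

For the second it suffices to prove $\|d_k\|\le C\|g_k\|$, since $\|\Delta g\|\le LK\|d_{k-1}\|$ and a cycle has $m$ steps. In a conjugate gradient method, this bound at $k-1$ gives $\|\Delta g\|+\|g_k\|\le C'\|g_{k-1}\|$. Hence $|\gamma_k|\le C'\|g_k\|/\|g_{k-1}\|\le C'^2$, and the bound follows at $k$ with a larger constant.

In a variable metric method, exactness gives
$$\frac{\|\Delta x\|^2}{\Delta x\cdot\Delta g}=\sigma_{k-1}\frac{\|Hg_{k-1}\|^2}{g_{k-1}\cdot Hg_{k-1}}\le K\|H\|.$$
Both updates therefore satisfy $\|H_k\|\le(1+LK\|H\|)^2\|H\|+K\|H\|$, and the $H_k$ are uniformly bounded. ∎

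The next proof adapts the quasi-Fejér argument for steepest descent [3].

**Theorem 2.2:** Let the method be FR or PR+ with any $m$, or PR, DFP or BFGS with $m\le2$. Then $\{x_k\}$ converges weakly to a minimizer, and
$$\|x_k-x^*\|\le C\|x_0-x^*\|,\qquad f(x_k)-f(x^*)\le\frac{C\|x_0-x^*\|^2}{k+1}.$$

**Proof:** We first show that in each cycle
$$\bar x_\nu-\bar x_{\nu+1}=\sum_{j<m}\pi_j\,g_{m\nu+j},\qquad0\le\pi_j\le C.$$
For FR and PR+ this follows from $0\le\gamma_k\le B$. For DFP and BFGS with $m\le2$ it follows from (2.1), where $u=g_k$. For PR with $m=2$, number the steps of the cycle $0$ and $1$. The weights are $\sigma_0+\sigma_1\gamma_1$ and $\sigma_1$, and completing the square gives $\gamma_1\ge-\frac14$. If $\gamma_1<0$, then $g_1\cdot g_0>0$, which forces $\sigma_0=K$. Thus both weights are non-negative.

For $x_k$ in cycle $\nu$, convexity and Lemma 2.1 give
$$g_k\cdot(\bar x_\nu-x^*)\ge g_k\cdot(\bar x_\nu-x_k)\ge-B^2\|\bar g_\nu\|^2.$$
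Expanding $\|\bar x_{\nu+1}-x^*\|^2$, we find that $\|\bar x_\nu-x^*\|^2+C\delta_\nu$ is non-increasing for a suitable $C$. Since $\delta_0\le\frac L2\|x_0-x^*\|^2$, all $\|\bar x_\nu-x^*\|$ are at most $R=C'\|x_0-x^*\|$. Hence $\delta_\nu-\delta_{\nu+1}\ge b\delta_\nu^2/R^2$, and so $\delta_\nu\le R^2/(b\nu)$.

It follows that every weak accumulation point of $\{\bar x_\nu\}$ is a minimizer, and that the distance from $\bar x_\nu$ to each minimizer converges. By Opial's lemma [11], these two properties imply weak convergence. Lemma 2.1 extends the conclusions to all $k$. ∎

Without any information on the signs, weaker estimates survive.

**Theorem 2.3:** For each of the methods and each $m$, there is an $\alpha=\alpha(K,L,m)\in(0,1)$ such that
$$f(x_k)-f(x^*)\le C\|x_0-x^*\|^2(k+1)^{-\alpha},\qquad\|x_k-x^*\|\le C\|x_0-x^*\|(k+1)^{(1-\alpha)/2}.$$

**Proof:** Replacing $f(x)$ by $f(Rx)/R^2$ changes neither $L$ nor the step-sizes, so assume $\|x_0-x^*\|=1$. Put $S_\nu=1+B\sum_{\mu<\nu}\|\bar g_\mu\|$ and $\eta=b/B$. Then $\|\bar x_\nu-x^*\|\le S_\nu$ and $\delta_\nu\le\|\bar g_\nu\|S_\nu$. Hence
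$$\delta_{\nu+1}\le\delta_\nu\Big(1-\eta\,\frac{S_{\nu+1}-S_\nu}{S_\nu}\Big)\le\delta_\nu\Big(\frac{S_{\nu+1}}{S_\nu}\Big)^{-\eta},$$
so that $\delta_\nu S_\nu^\eta\le L/2$. With $\alpha=\eta/(\eta+2)$ we obtain
$$\delta_\nu-\delta_{\nu+1}\ge b\,\delta_\nu^2/S_\nu^2\ge c\,\delta_\nu^{1+1/\alpha}.$$
While the errors are positive, $\delta_\nu^{-1/\alpha}$ therefore increases by at least $c/\alpha$ in each cycle. This gives the first estimate. The second follows by summing
$$\sum_{\nu\le\mu<2\nu}\|\bar g_\mu\|\le(\nu\delta_\nu/b)^{1/2}$$
over dyadic values of $\nu$. ∎

## 3. Algorithms with a Negative Weight

We now show that the restriction $m\le2$ in Theorem 2.2 is necessary, and that no positive exponent independent of $L$ will serve in Theorem 2.3. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Fix a method. A *model cycle* consists of points $X_0,\dots,X_m$ and a basis $G_0,\dots,G_{m-1}$ of $\mathbb R^m$. We require that the method, when restarted at $X_0$ and given $G_j$ as the gradient at $X_j$, produce directions $d_j$ with
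$$X_{j+1}=X_j-\sigma_jd_j,\quad0<\sigma_j<K\quad(j<m),\qquad G_{j+1}\cdot d_j=0\quad(j<m-1).$$
With $D=X_0-X_m$, we further require:

(a) $G_j\cdot(X_j-X_i)\ge0$ for $i<j$, and $G_j\cdot(X_j-X_i)>0$ for $j<i\le m$;

(b) $0<(X_0-X_i)\cdot D<\|D\|^2$ for $0<i<m$;

(c) $D=\sum_j\pi_jG_j$, where $\pi_1<0$ and $\bar\pi=\sum_j\pi_j>0$.

The Appendix gives a model cycle for PR, DFP and BFGS, for every $m\ge3$, $K$ and $\beta$.

**Theorem 3.1:** Let the method be PR, DFP or BFGS, and let $m\ge3$, $K>0$, $\beta\in(0,\infty]$ and $\alpha\in(0,1)$. For each of the following statements there are a convex function $f$ on $\ell^2$, with Lipschitz gradient and $\min f=f(0)=0$, and a starting point for which the statement holds.

(1) The function is strictly convex, $f(x_k)\asymp(k+1)^{-\alpha}$, and $\|x_k\|\asymp(k+1)^{(1-\alpha)/2}$.

(2) The level sets of $f$ are bounded, and $\{x_k\}$ does not converge weakly.

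In both cases $x_{k+1}$ is the unique minimizer of $f$ on the whole search line, and $0<\sigma_k<K$.

The idea is as follows. By (c), we can add positive multiples of one vector to all the gradients of a cycle without changing its displacement. The method therefore fails to notice a descent direction common to all those gradients. We use this to lead it along the edges of an infinite simplex.

**Proof:** We prescribe points, gradients and values, and then interpolate. Three parameters will be chosen in the order $\varepsilon$ (small), $M$ (large), $N$ (a large integer). Until they are chosen, $c$, $C$ and the constants in $\asymp$ are independent of them and of all indices.

*Step 1: the path.* Let $E$ have the orthonormal basis $e_0,e_1,\dots$, with one further basis vector $e_*$ in case (2). Put
$$r_p=2^p,\quad v_p=2^pe_p\quad\text{in case (1)},\qquad r_p=1,\quad v_p=e_p+(-1)^pe_*\quad\text{in case (2)}.$$
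Let $Q=4^{1/(1-\alpha)}>4$ and $N_p=N\lceil Q^p\rceil$, and define
$$F_p=\sum_{q\ge p}\frac{\|v_q-v_{q+1}\|^2}{\bar\pi N_q}.$$
Then $F_{p+1}\asymp F_p\asymp r_p^2/N_p$.

Divide edge $p$, the segment $[v_p,v_{p+1}]$, into $N_p$ equal parts. List all the division points in order as $y_0,y_1,\dots$. Assign them values $\phi_\nu$ by linear interpolation of the values $F_p$ at the vertices. We say that $\nu$ *lies on edge* $p$ if $[y_\nu,y_{\nu+1}]$ does, and then put $\lambda_\nu=r_p/N_p$. Thus
$$\lambda_{\nu+1}\le\lambda_\nu\le2Q\lambda_{\nu+1},\qquad\phi_\nu-\phi_{\nu+1}\asymp\lambda_\nu^2.\tag{3.1}$$

Let $a_1=1+\bar\pi/|\pi_1|$ and $a_j=1$ for $j\ne1$. Then $a_j\ge1$ and $\sum_j\pi_ja_j=0$. For $\nu$ on edge $p$, set
$$P_{\nu j}=\frac{v_p-v_{p+1}}{\bar\pi N_p}+2a_jF_p\Big(\frac{e_p}{r_p}+\frac{e_{p+1}}{r_{p+1}}\Big).$$
These vectors satisfy
$$\sum_j\pi_jP_{\nu j}=y_\nu-y_{\nu+1},\qquad\|P_{\nu j}\|\le C\lambda_\nu.\tag{3.2}$$

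We represent the minimizer by an extra index $\infty$, for which all points, values and scales are zero. Call $\mu$ and $\nu$ *distant* if $\mu=\infty$, or if the numbers of their edges differ by at least $2$. We claim that
$$\phi_\mu-\phi_\nu-P_{\nu j}\cdot(y_\mu-y_\nu)\ge\begin{cases}0&\text{for all }\mu,\\ cN(\lambda_\mu^2+\lambda_\nu^2)&\text{if }\mu,\nu\text{ are distant.}\end{cases}\tag{3.3}$$

Indeed, the affine function $A(y)=F_p+P_{\nu j}\cdot(y-v_p)$ equals $F_p$ at $v_p$ and $F_{p+1}$ at $v_{p+1}$. The left side of (3.3) is therefore $\phi_\mu-A(y_\mu)$. If $y$ is $0$ or any other vertex, then $(v_p-v_{p+1})\cdot(y-v_p)\le0$, so
$$A(y)\le F_p-2a_jF_p\le-F_p.$$
Hence $F_q-A(v_q)$ vanishes for $q=p,p+1$ and is at least $F_q+F_p$ otherwise. Linear interpolation along the edges, together with $A(0)\le-F_p$, gives (3.3).

*Step 2: the cycles.* Take unit vectors $\omega_0,\omega_1,\dots$ in a Hilbert space $\Omega$ such that
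$$\omega_\mu\cdot\omega_\nu=0\quad(0<|\mu-\nu|\le2),\qquad|\omega_\mu\cdot\omega_\nu|\le\varepsilon\quad(\mu\ne\nu).\tag{3.4}$$
For the present theorem we take an orthonormal basis. Steps 2 to 4 use only (3.4), which will matter in Theorem 3.2.

Let $W=\Omega\otimes\mathbb R^m$, and let $b_0,\dots,b_{m-1}$ be the standard basis of $\mathbb R^m$. Define
$$\xi_\nu=M\lambda_\nu\,\omega_\nu\otimes b_0,\qquad V_\nu=\omega_\nu\otimes b_0^\perp,\qquad z_\nu=y_\nu+\xi_\nu\in E\oplus W,$$
and put $\rho_\nu=\|z_\nu-z_{\nu+1}\|/\|D\|\asymp M\lambda_\nu$.

We join $z_\nu$ to $z_{\nu+1}$ by a scaled copy of the model cycle. Define $J:\mathbb R^m\to E$ by $JG_j=P_{\nu j}/\rho_\nu$. Then $\|J\|\le C/M$. For large $M$, the matrix $S=(I-J^*J)^{1/2}$ is thus invertible, and $\|S-I\|\le C/M$. By (3.2),
$$\rho_\nu JD=y_\nu-y_{\nu+1},\qquad\text{and hence}\qquad\rho_\nu\|SD\|=\|\xi_\nu-\xi_{\nu+1}\|.$$
So there is a linear isometry $O$ of $\mathbb R^m$ onto $\mathbb R(\xi_\nu-\xi_{\nu+1})\oplus V_\nu$ with $\rho_\nu OSD=\xi_\nu-\xi_{\nu+1}$. The map $U_\nu=J+OS$ is a linear isometry into $E\oplus W$. Put
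$$z_{\nu i}=z_\nu+\rho_\nu U_\nu(X_i-X_0),\qquad g_{\nu j}=\rho_\nu U_\nu G_j.$$
Then $z_{\nu0}=z_\nu$ and $z_{\nu m}=z_{\nu+1}$. The $E$-component of $g_{\nu j}$ is $P_{\nu j}$, and that of $z_{\nu i}$ is within $C\lambda_\nu$ of $y_\nu$.

Denote the $W$-components of $g_{\nu j}$ and $z_{\nu i}$ by $h_{\nu j}$ and $\xi_{\nu i}$. We claim that, for large $M$,
$$h_{\nu j}\cdot(\xi_{\nu j}-\xi_{\mu i})\ge cM^2\lambda_\nu^2-C\varepsilon M^2\lambda_\mu\lambda_\nu\qquad(\mu\ne\nu,\ \ 0\le i,j<m).\tag{3.5}$$

Write $\xi_\nu(\tau)=(1-\tau)\xi_\nu+\tau\xi_{\nu+1}$. The inequalities (b) are strict, so they persist when $S$ is applied to the model cycle. Hence there is a fixed $\eta\in(0,1)$ such that, for large $M$ and all $\nu$ and $i<m$,
$$\xi_{\nu i}\in\xi_\nu(t)+V_\nu\quad\text{for some }t\in[0,1-\eta].\tag{3.6}$$
By (a), for $\eta/2\le\tau\le1$,
$$G_j\cdot(X_j-X_0+\tau D)=(1-\tau)\,G_j\cdot(X_j-X_0)+\tau\,G_j\cdot(X_j-X_m)\ge c.$$
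This also persists under $S$. Therefore, for the same $\tau$,
$$h_{\nu j}\cdot(\xi_{\nu j}-\xi_\nu(\tau))=\rho_\nu^2\,SG_j\cdot S(X_j-X_0+\tau D)\ge cM^2\lambda_\nu^2.\tag{3.7}$$

Let $\tau_0=\lambda_\nu^2/(\lambda_\nu^2+\lambda_{\nu+1}^2)\in[\frac12,1)$. The vector $\xi_\nu(\tau_0)$ is orthogonal to the range of $O$, so $h_{\nu j}\cdot\xi_\nu(\tau_0)=0$. By (3.4), $h_{\nu j}$ is also orthogonal to $\xi_{\nu-1}$, $\xi_{\nu+2}$ and $V_{\nu\pm1}$. With $t$ given by (3.6) for $\xi_{\mu i}$, there are three cases.

- If $\mu=\nu+1$, then $h_{\nu j}\cdot\xi_{\mu i}=h_{\nu j}\cdot\xi_\nu(1-t+t\tau_0)$.
- If $\mu=\nu-1$, then $h_{\nu j}\cdot\xi_{\mu i}=h_{\nu j}\cdot\xi_\nu((1-t)\tau_0)$.
- Otherwise, including $\mu=\infty$, (3.4) gives $|h_{\nu j}\cdot\xi_{\mu i}|\le C\varepsilon M^2\lambda_\mu\lambda_\nu$, and we use $\tau=\tau_0$.

In each case the parameter lies in $[\eta/2,1]$, and (3.7) gives (3.5).

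*Step 3: the parameters.* We choose them so that, for $0\le i,j<m$,
$$\phi_{\mu+1}-\phi_\nu-g_{\nu j}\cdot(z_{\mu i}-z_{\nu j})\ge\lambda_\mu^2+\lambda_\nu^2\qquad\text{unless }\mu=\nu\text{ and }i\le j.\tag{3.8}$$

If $\mu=\nu$ and $i>j$, the left side is at least $(cM^2-C)\lambda_\nu^2$, by (a) and (3.1). If $\mu\ne\nu$, it is at least the left side of (3.3) plus
$$cM^2\lambda_\nu^2-C\varepsilon M^2\lambda_\mu\lambda_\nu-C(\lambda_\mu^2+\lambda_\nu^2).$$
For indices that are not distant we have $\lambda_\mu\le2Q\lambda_\nu$. Thus a small $\varepsilon$, followed by a large $M$, gives (3.8) for all of these. A large $N$ then gives (3.8) for distant indices, by (3.3). From now on, constants may depend on these choices.

*Step 4: the run.* The last search of each cycle must also be exact. To arrange this, we alternate between two orthogonal copies of $E\oplus W$. For $0\le j<m$, put
$$\begin{aligned}x_k&=(z_{\nu j},\,z_\nu),&g_k&=(g_{\nu j},\,0)&&\text{if }k=2m\nu+j,\\ x_k&=(z_{\nu+1},\,z_{\nu j}),&g_k&=(0,\,g_{\nu j})&&\text{if }k=2m\nu+m+j.\end{aligned}$$
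In both cases let $\ell_k=\lambda_\nu$. Let $f_k$ decrease linearly in $k$ from $\phi_\nu$ at $k=2m\nu$ to $\phi_{\nu+1}$ at $k=2m(\nu+1)$.

The direction formulas are invariant under isometries and under a common scaling of points and gradients. These data therefore obey the recursion of the method, with the step-sizes of the model cycle. Moreover, $g_{k+1}\cdot d_k=0$ for every $k$. Within a cycle this is a property of the model, and at the end of a cycle the two vectors lie in different copies.

Clearly $\|g_k\|\le C\ell_k$. We claim that, for some $\kappa\in(0,1)$ and all distinct $k,k'\in\{0,1,\dots,\infty\}$,
$$f_{k'}-f_k-g_k\cdot(x_{k'}-x_k)\ge\kappa(\ell_k^2+\ell_{k'}^2).\tag{3.9}$$

For $k=\infty$ this follows from (3.1). Otherwise let $g_{\nu j}$ be the non-zero component of $g_k$. The corresponding component of $x_{k'}$ has the form $z_{\mu i}$ with $i<m$, where
$$f_{k'}\ge\phi_{\mu+1},\qquad\ell_{k'}\le2Q\lambda_\mu.$$
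Since $f_k\le\phi_\nu$, inequality (3.8) gives (3.9) unless $\mu=\nu$ and $i\le j$. In that remaining case $k'<k$, and $g_k\cdot(x_{k'}-x_k)\le0$ by (a). The left side of (3.9) is then at least $f_{k-1}-f_k\ge c\lambda_\nu^2$. This proves the claim.

*Step 5: the function.* We use the interpolation theorem of Azagra and Mudarra [1] (see Taylor et al. [13] for finite data). It states that if triples $(x_k,\tilde g_k,\tilde f_k)$ in a Hilbert space satisfy
$$\tilde f_{k'}-\tilde f_k-\tilde g_k\cdot(x_{k'}-x_k)\ge\frac{\|\tilde g_k-\tilde g_{k'}\|^2}{2L_0}\qquad\text{for all }k,k',\tag{3.10}$$
then a convex function $\tilde f$ with $L_0$-Lipschitz gradient has these values and gradients. Explicitly, one may take
$$\tilde f(x)=\min_u\Big\{\frac{L_0}2\|x-u\|^2+\sup_k\Big[\tilde f_k+\tilde g_k\cdot(u-x_k)+\frac{\|\tilde g_k\|^2}{2L_0}\Big]\Big\},\tag{3.11}$$
since (3.10) says that term $k$ attains the supremum at $u=x_k-\tilde g_k/L_0$.

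List the vectors $e_p$ and $\omega_\nu\otimes b_j$ of both copies as $u_1,u_2,\dots$, omitting $e_*$. Each $u_n$ is orthogonal to all but finitely many $x_k$. We can therefore choose $\eta_n\in(0,\frac12]$ with $\eta_n(u_n\cdot x_k)^2\le2^{-n-2}\kappa\ell_k^2$ for all $k$. The quadratic form $\psi(x)=\sum_n\eta_n(u_n\cdot x)^2$ then satisfies
$$\psi(x_k)\le\kappa\ell_k^2/4,\qquad\|\nabla\psi(x_k)\|\le\ell_k.\tag{3.12}$$

Put $\tilde f_k=f_k-\psi(x_k)$ and $\tilde g_k=g_k-\nabla\psi(x_k)$. This reduces the left side of (3.9) by
$$\psi(x_{k'}-x_k)\le2\psi(x_k)+2\psi(x_{k'})\le\tfrac\kappa2(\ell_k^2+\ell_{k'}^2).$$
Since $\|\tilde g_k\|\le C\ell_k$, condition (3.10) holds for large $L_0$, strictly when $k\ne k'$.

Let $f=\tilde f+\psi$. It has the prescribed values and gradients, including $f(0)=0$ and $\nabla f(0)=0$. Each search direction has a non-zero $W$-component, because $S$ is invertible. Hence $f$ is strictly convex on each search line, and $x_{k+1}$ is its unique minimizer there. The method started at $x_0$ thus generates exactly $\{x_k\}$.

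In case (1), $\psi$ is positive definite, so $f$ is strictly convex. If $\lfloor k/2m\rfloor$ lies on edge $p$, then $k+1\asymp Q^p$ and
$$f_k\asymp F_p\asymp(4/Q)^p=Q^{-\alpha p}.$$
Every point of edge $p$ has norm $\asymp2^p$, and each component of $x_k$ is within $O(M2^p/N)$ of that edge. Taking $N$ large in Step 3, we get $\|x_k\|\asymp2^p=Q^{(1-\alpha)p/2}$. This proves (1).

In case (2), the iterates are bounded, and their $e_*$-coordinate in the first copy takes each of the values $1$ and $-1$ infinitely often. Add to $f$ the squared distance to a closed ball containing $0$ and all the iterates. This makes the level sets bounded and leaves the run unchanged. ∎

Using new orthogonal directions at successive steps is a familiar device in lower bounds [10]. The proof above needs only nearly orthogonal ones, and so it fits into few dimensions.

**Theorem 3.2:** Fix the method, $m$, $K$, $\beta$ and $\alpha$ as in Theorem 3.1. There are $L,c>0$ with the following property. For every sufficiently large $n$, there are a strongly convex $C^\infty$ function $f$ on $\mathbb R^n$, with $L$-Lipschitz gradient and $\min f=f(0)=0$, and a unit vector $x_0$, such that
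$$f(x_k)\ge c\,(k+1)^{-\alpha},\qquad\|x_k\|\ge c\,(k+1)^{(1-\alpha)/2}\qquad(0\le k\le e^{cn}).$$
The searches in this range are exact, with $\sigma_k<K$. (The modulus of strong convexity depends on $n$.)

**Proof:** In case (1), retain only the data with $k<2mT$ or $k=\infty$. These involve $O(\log T)$ of the vectors $e_p$, and at most $\omega_0,\dots,\omega_{T+1}$.

The space $\mathbb R^d$ contains $\lfloor e^{\varepsilon^2d/4}\rfloor$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the probability that a given pair fails by $2e^{-\varepsilon^2d/2}$. Place $\omega_\nu$ in one of three orthogonal copies of $\mathbb R^d$, according to $\nu$ modulo $3$. This gives (3.4) in dimension $O(\log T)$. The retained data therefore fit into $\mathbb R^n$ with $T=\lceil e^{cn}\rceil$, and satisfy (3.9) with constants independent of $n$.

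In Step 5, take for $\psi$ a positive multiple of $\|x\|^2$, at most $\frac12\|x\|^2$ and small enough for (3.12). There are now finitely many inequalities (3.10), all strict for $k\ne k'$. The function (3.11) is consequently affine near each data point. Convolution with a smooth symmetric probability density of small support preserves the data, the convexity and the Lipschitz constant. Add $\psi$, and rescale as in Theorem 2.3 to make $\|x_0\|=1$. ∎

These functions have compact level sets and a single stationary point, as Meyer requires. Nevertheless, the iterates move exponentially far from the minimizer. The usual $O(1/k)$ estimate in terms of the diameter of the initial level set still applies, but that diameter cannot be replaced by $\|x_0-x^*\|$ with a constant independent of $n$.

For fixed $K$ and $m$, Theorem 2.3 shows that $L$ must grow as $\alpha\to0$ in these examples. We have not determined the best exponent for given $K$ and $L$.

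## APPENDIX

**Example:** We construct a model cycle for PR, DFP or BFGS with $m\ge3$. Let $0<t<\frac12\min(1,\beta)$ and $s=t^2/4$, and put
$$G_0=b_0,\qquad G_1=tb_1,\qquad G_2=s(G_1-G_0+b_2),\qquad G_j=st^{j-2}b_j\quad(j\ge3).$$
Take $X_0=0$ and $0<\sigma_0\le1$.

*The directions.* We have $d_0=G_0$ and $G_1\cdot d_0=0$. By (2.1), $d_1$ is a positive multiple of $G_1+t^2G_0$, so $G_2\cdot d_1=0$.

For PR,
$$d_2=G_2-\tfrac14s(2-t^2)(G_1+t^2G_0).$$
For DFP and BFGS, $H_1b_2=b_2$ and $H_1(G_1-G_0)=-\sigma_0G_0$. Hence
$$H_1G_2=s(b_2-\sigma_0G_0)=G_2-sG_1+s(1-\sigma_0)G_0,$$
and (2.1) gives
$$d_2=\theta\Big[G_2-sG_1+s(1-\sigma_0)G_0+\tfrac14s(1+\sigma_0)(G_1+t^2G_0)\Big].$$
In every case the coefficient of $G_1$ in $d_2$ is negative, and the sum of the three coefficients is positive. Also, $\|d_2\|$ is bounded away from zero for $\sigma_0\in(0,1]$.

For $j\ge3$, the vector $G_j$ is orthogonal to all earlier gradients and directions. The search is therefore exact, $u=G_j$ in (2.1), and
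$$d_j\text{ is a combination of }G_j\text{ and }d_{j-1}\text{ with positive coefficients.}\tag{A.1}$$
None of the directions depends on $\sigma_1,\dots,\sigma_{m-1}$.

For PR, the ratio $\|\gamma_jd_{j-1}\|/\|G_j\|$ equals $t$ for $j=1$ and is at most $t/2$ for $j=2$. For $j\ge3$ it is at most $t\|d_{j-1}\|/\|G_{j-1}\|\le2t$, by induction. Since $2t<\beta$, the safeguard never acts.

*The step-sizes.* Choose $\sigma_0$ so small that $\sigma_0$ and $\sigma_2=\sigma_0/\|d_2\|$ are both less than $K$. The vectors $\sigma_0d_0$ and $\sigma_2d_2$ are independent and have equal length. Their sum $D_0$ therefore satisfies
$$d_0\cdot D_0>0,\qquad d_2\cdot D_0>0.$$
By (A.1), also $d_j\cdot D_0>0$ for $j\ge3$. Give all the other step-sizes a common value $\zeta>0$. Then $D\to D_0$ as $\zeta\to0$. We verify (a), (b) and (c) for small $\zeta$.

(a) For $l<j$ we have $G_j\cdot d_l=0$, except that $G_2\cdot d_0=-s$. This gives the inequalities with $i<j$. For $i>j$ we need $\sum_{l=j}^{i-1}\sigma_l\,G_j\cdot d_l>0$. If $j\ge1$, every term is positive, by (A.1) and the relations $G_j\cdot d_j>0$ and $G_1\cdot d_2=G_2\cdot d_2$. If $j=0$, the sum tends to $\sigma_0$ or to $G_0\cdot D_0$, both of which are positive.

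(b) For $0<i<m$, both $\sum_{l<i}\sigma_l\,d_l\cdot D$ and $\sum_{l\ge i}\sigma_l\,d_l\cdot D$ must be positive. All terms with $l\ne1$ are positive for small $\zeta$. A sum containing the term $l=1$, which is $O(\zeta)$, also contains the term $l=0$ or $l=2$, which has a positive limit.

(c) As $\zeta\to0$, the weights $\pi_j$ tend to the coefficients of $D_0=\sigma_0G_0+\sigma_2d_2$. Among these, the coefficient of $G_1$ is negative and the sum is positive. ∎
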